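\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{A sharp condition for almost everywhere differentiability of the hitting probability in a linear system with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The control of a linear system in $\R^n$ is multiplied by a noise that is constant on each of $N\geq n$ time intervals. The probability of hitting a Borel target is then a function of an $n\times N$ matrix. Smirnov proved its differentiability in each column at matrices of full rank, assuming that the noise density has summable weighted derivatives. We find how far this assumption can be weakened if a null set of matrices is discarded. The partial derivatives exist almost everywhere for all targets and all compactly supported densities in $L^p$ if and only if $N\geq3$ and $p\geq(N-1)/(N-2)$. For $N>n$ the same criterion governs differentiability in each column. Below the threshold Smirnov's regularity condition can fail at every admissible control; for $N\geq3$ this happens with independent, identically distributed noise values. We also find the largest possible Hausdorff dimension of the set of full rank matrices where a partial derivative fails to exist, when the direction of the noise vector has an $L^p$ density and $p$ is at or above the threshold.
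\end{abstract}

\section{Introduction}

This paper concerns the choice of a deterministic control in the problem
\begin{equation}
\begin{array}{c}
\dot{\mathbf x}=A(t)\mathbf x+\xi(t)B(t)\mathbf u(t)+\mathbf f(t),\quad \mathbf x(0)=\mathbf x_0\in\R^n,\\[1mm]
\Pp(\mathbf x(1)\in\mathbf Q)\rightarrow\max,
\end{array}\label{prob}
\end{equation}
where the scalar noise takes random values $\xi_1,\dots,\xi_N$ on $N$ fixed subintervals of $[0,1]$. Smirnov \cite{Smirnov} wrote the functional as $g(Z)=\Pp(Z\xi\in Q)$, with an $n\times N$ matrix $Z$ that is linear in the control. He derived the maximum principle under a regularity condition: $g$ must be differentiable in each column of $Z$. For an arbitrary Borel target he verified this at every matrix of rank $n$, provided that the density $f$ of $\xi=(\xi_1,\dots,\xi_N)$ is differentiable and the functions $\partial(r_kf)/\partial r_l$ are summable.

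We determine what is needed for differentiability at almost every $Z$. The answer involves no smoothness and depends on the exponent
\[
p_N=\frac{N-1}{N-2}.
\]
Let $N\geq n$ and let $f$ have bounded support. If $N\geq3$ and $f\in L^{p_N}$, the partial derivatives of $g$ exist almost everywhere, and for $N>n$ the regularity condition holds almost everywhere (Theorem 1). No smaller exponent suffices, even for independent, identically distributed $\xi_i$ (Theorem 2). For $N\leq2$ even continuity of $f$ does not suffice (Theorem 3). Theorem 1 also bounds the dimension of the exceptional set, and for partial derivatives the bound is attained (Theorem 4). The targets in the examples are closed sets of Cantor type. For $N=n\geq3$ our positive result gives only directional derivatives.

The differentiability theorems of stochastic programming known to us rely on smooth or convex constraints and on regular, often Gaussian, densities \cite{Uryasev,AH,HHP}. Nonsmooth examples caused by unbounded sets are discussed in \cite{AH,HHP}, and a related question for Bernoulli convolutions is studied in \cite{Fu}. Our positive result starts from a different fact: averaging over $d$-dimensional planes gains $d/2$ derivatives in $L^2$ \cite{Falc80,Strichartz}. Lemma 1 is a version of this classical estimate. Its use for bounding exceptional sets follows projection theory \cite{PS,Oberlin}, and the lattice construction in Theorem 4 is in the tradition of \cite{KM}. What we add are the pointwise statements, including the endpoint $p=p_N$, and the matching examples for problem (\ref{prob}).

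Sec.~\ref{stat} fixes the notation and sec.~\ref{aux} contains three lemmas. The sufficient conditions are proved in sec.~\ref{dif}. Sec.~\ref{sharp} and sec.~\ref{size} contain the examples.

\section{Statement of the problem}\label{stat}

Let $\xi(t)=\xi_k$ on $[t_{k-1},t_k)$, where $0=t_0<\dots<t_N=1$, and let $\Phi$ be the fundamental matrix of (\ref{prob}). As in \cite{Smirnov},
\[
\mathbf x(1)=\hat{\mathbf x}_0+\sum_{k=1}^N\xi_kz_k,\qquad
z_k=\Phi(1)\int_{t_{k-1}}^{t_k}\Phi^{-1}(t)B(t)\mathbf u(t)\,dt,
\]
where $\hat{\mathbf x}_0$ is the final state under zero control. With $Z=(z_1,\dots,z_N)$ and $Q=\mathbf Q-\hat{\mathbf x}_0$, the functional is $g(Z)=\Pp(Z\xi\in Q)$. The set $Q$ is Borel, and $\xi$ always has a density $f$.

Write $h_k$ for $g$ as a function of $z_k$ alone. We study two properties of $g$ at a point $Z$.
\begin{itemize}
\item[(D)] All partial derivatives of $g$, and all derivatives $\frac{d}{dt}h_k(z_k+tz_l)|_{t=0}$, exist and are finite.
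\item[(R)] Each $h_k$ is differentiable at $z_k$.
\end{itemize}
Property (D) contains the differentiability assertion of \cite[Lemma 2]{Smirnov}. Property (R) is that of \cite[Theorem 2]{Smirnov}, and it is the regularity hypothesis of the maximum principle \cite[Theorem 4]{Smirnov}. Clearly (R) implies (D).

Put $d=N-1$ and $M=nN$. We identify matrices with points of $\R^M$. Let $\mathcal Z$ be the set of matrices of rank $n$; for $N\geq n$ it is open and of full measure. Let $\Sp$ be the unit sphere of $\R^N$. For $f_0\in L^1(\R^N)$ set
\[
g[f_0](Z)=\int f_0(r)\one_Q(Zr)\,dr,\qquad
a[f_0](\theta)=\int_0^\infty f_0(\rho\theta)\rho^d\,d\rho\quad(\theta\in\Sp).
\]
Thus $g=g[f]$. The function $a=a[f]$ is the density of $\xi/|\xi|$, which we call the \textit{angular density}. If $f\in L^p$ has bounded support, then $a\in L^p(\Sp)$ by H\"older's inequality.

Every $g[f_0]$ is continuous on $\mathcal Z$. Indeed, near $Z_0\in\mathcal Z$ we have $Z=Z_0T$ with $T=I+Z_0^{\top}(Z_0Z_0^{\top})^{-1}(Z-Z_0)$, and invertible linear substitutions act continuously on $L^1$.

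\section{Auxiliary estimates}\label{aux}

In this section $N\geq2$. The norm of the Sobolev space $H^s$ is written $\|\cdot\|_{(s)}$. Constants $C$ may depend on the dimensions and on cutoff functions; in Lemmas 1 and 2 they do not depend on $Q$.

\medskip
\textbf{Lemma 1.} \textit{If $\chi\in C_c^\infty(\R^M)$ and $\Psi\in L^2(\Sp\times\R^n)$, then}
\begin{equation}
\Big\|\chi(Z)\int_{\Sp}\Psi(\theta,Z\theta)\,d\theta\Big\|_{(d/2)}\leq C\|\Psi\|_2.\label{smooth}
\end{equation}
\textit{In particular, $\|\chi g[f_0]\|_{(d/2)}\leq C\|a[f_0]\|_2$ for summable $f_0\geq0$.}

\textbf{Proof.} Let $v$ be a Schwartz function and $\psi=\chi v$. The image of $\psi\,dZ$ under $Z\mapsto Z\theta$ has Fourier transform $\eta\mapsto\hat\psi(\eta\theta^\top)$. By Plancherel's theorem, the pairing of $v$ with the function in (\ref{smooth}) is at most $C\|\Psi\|_2(\int|\hat\psi|^2d\nu)^{1/2}$ in modulus. Here $\nu$ is the image of $d\eta\,d\theta$ under $(\eta,\theta)\mapsto\eta\theta^\top$.

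The unit ball with centre $\Xi$ has $\nu$-measure at most $C(1+|\Xi|)^{-d}$. To see this, let $\eta\theta^\top$ and $\eta_0\theta_0^\top$ lie in the ball. Then $|\eta-\Xi\theta|\leq1$. Multiplying the difference of the two matrices on the right by the projection $P$ onto $\theta^\perp$ gives $|\eta_0||P\theta_0|\leq2$. So for $|\Xi|\geq2$ the vector $\theta$ is within $C/|\Xi|$ of $\pm\theta_0$.

Since $|\hat\psi|^2\leq C|\hat\chi|*|\hat v|^2$ and $\hat\chi$ decays rapidly, we get $\int|\hat\psi|^2d\nu\leq C\|v\|_{(-d/2)}^2$. Duality gives (\ref{smooth}). For the last assertion take
\[
\Psi(\theta,y)=\one_{\{|y|\leq R\}}\int_0^\infty f_0(\rho\theta)\one_Q(\rho y)\rho^d\,d\rho\leq \one_{\{|y|\leq R\}}\,a[f_0](\theta),
\]
where $|Z|\leq R$ on the support of $\chi$. \fin

Fix a smooth radial function equal to 1 on the unit ball and to 0 outside the ball of radius 2. Let $S_j$ be the Fourier multiplier given by its dilation by $2^j$. Put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. The next lemma is needed only for $N=n+1$.

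\medskip
\textbf{Lemma 2.} \textit{If $\chi\in C_c^\infty(\mathcal Z)$ and $f_0\in L^2$ is supported in a fixed ball, then}
\[
\sum_{j\geq0}2^{jd/2}\|\Delta_j(\chi g[f_0])\|_2\leq C\|f_0\|_2 .
\]

\textbf{Proof.} For $\zeta\in C_c^\infty(\R^N\setminus\{0\})$ put
\[
T(\phi,b)(Z)=\chi(Z)\int\zeta(r)\phi(r)b(Zr)\,dr .
\]
Polar coordinates and (\ref{smooth}) give the case $s=t=0$ of
\begin{equation}
\|T(\phi,b)\|_{(d/2+s+t)}\leq C\|\phi\|_{(s)}\|b\|_{(t)},\label{bil}
\end{equation}
for all such cutoffs $\chi,\zeta$. Four more cases reduce to this one with other cutoffs. For $(s,t)=(0,1)$, differentiate in $Z$. For $(0,-1)$, $(-1,1)$ and $(1,-1)$, write the $H^{-1}$ function as a sum of an $L^2$ function and first derivatives of $L^2$ functions. Then use, respectively,
\[
\begin{array}{c}
(\nabla b)(Zr)=|r|^{-2}\sum_kr_k\nabla_{z_k}[b(Zr)],\qquad \nabla_r[b(Zr)]=Z^\top(\nabla b)(Zr),\\[1mm]
(\nabla b)(Zr)=(ZZ^\top)^{-1}Z\,\nabla_r[b(Zr)],
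\end{array}
\]
integrating by parts in $r$ in the last two cases. These four cases of (\ref{bil}) yield
\[
2^{jd/2}\|\Delta_jT(\Delta_l\phi,\Delta_mb)\|_2\leq C2^{-(|j-m|+|l-m|)/2}\|\Delta_l\phi\|_2\|\Delta_mb\|_2 .
\]
By the Cauchy--Schwarz inequality, the sum over $j,l,m$ is at most $C\|\phi\|_2\|b\|_2$.

This settles the case where $f_0$ is supported in $1\leq|r|\leq2$: take $\zeta=1$ there, and let $b$ be the indicator of the part of $Q$ in a large fixed ball. By scaling, the part of a general $f_0$ in $\rho\leq|r|<2\rho$ contributes at most $C\rho^{N/2}\|f_0\|_2$. Summing over dyadic $\rho$ finishes the proof. \fin

We now prepare the passage from mean estimates to pointwise ones. Properties (D) and (R) concern differentiability at $w=0$ along the variations $Z_w$, $w\in\R^\ell$, of three kinds:
\[
Z_w=Z+wE_{lk},\quad Z_w=Z+wz_l\mathbf e_k^\top\quad(\ell=1);\qquad Z_w=Z+w\mathbf e_k^\top\quad(\ell=n).
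\]
Here $E_{lk}$ is a matrix unit and $\mathbf e_k$ a coordinate vector. Fix one such variation. Suppose that
\begin{equation}
v=\sum_{m\geq0}v_m,\qquad v_m\in C_c(\R^M),\qquad \gamma_m=2^m\|v_m\|_\infty,\qquad\sum_m\gamma_m<\infty.\label{dec}
\end{equation}
For $j>i\geq0$ define
\[
\begin{array}{c}
V_i=\sum_{m\leq i}v_m,\qquad F_{ij}=\Delta_jV_i,\qquad F_{ij}^*=|F_{ij}|*\big[2^{jM}(1+2^j|\cdot|)^{-M-1}\big],\\[2mm]
R_{ij}(Z)=2^i\sup_{|w|\leq2^{-i}}F_{ij}^*(Z_w),\qquad R_i=\sum_{j>i}R_{ij}.
\end{array}
\]
The identity $F_{ij}=S_{j+1}F_{ij}$ and the form of the kernel give
\begin{equation}
\begin{array}{c}
|F_{ij}|+2^{-j}|\nabla F_{ij}|+4^{-j}|\nabla^2F_{ij}|\leq CF_{ij}^*,\qquad\|F^*_{ij}\|_2\leq C\|F_{ij}\|_2,\\[1mm]
F_{ij}^*(Z')\leq(1+2^j|Z-Z'|)^{M+1}F_{ij}^*(Z).
\end{array}\label{star}
\end{equation}

\textbf{Lemma 3.} \textit{If $R_i(Z)\to0$ and the series $\sum_{j\geq1}\nabla F_{j-1,j}(Z)$ converges, then $w\mapsto v(Z_w)$ is differentiable at $w=0$.}

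\textbf{Proof.} Let $P_i=S_iV_i$, so that $P_j-P_{j-1}=S_jv_j+F_{j-1,j}$. Since $\|\nabla S_jv_j\|_\infty\leq C\gamma_j$, the gradients $\nabla P_i(Z)$ have a limit $L$. The function $V_i$ is uniformly continuous, so $V_i=P_i+\sum_{j>i}F_{ij}$ at every point. By (\ref{star}), uniformly in $|w|\leq2^{-i}$,
\begin{align*}
|v-P_i|(Z_w)&\leq2^{-i}\Big(\sum_{m>i}\gamma_m+CR_i(Z)\Big)=o(2^{-i}),\\
|\nabla^2P_i|(Z_w)&\leq C\gamma_0+C\sum_{j=1}^i2^j\big(\gamma_j+R_{j-1,j}(Z)\big)=o(2^i).
\end{align*}
For $2^{-i-1}<|w|\leq2^{-i}$, Taylor's formula for $P_i$ now gives $v(Z_w)-v(Z)=\langle L,Z_w-Z\rangle+o(|w|)$. \fin

\section{Conditions of differentiability}\label{dif}

\textbf{Theorem 1.} \textit{Let $N\geq\max(n,3)$, $p_N\leq p\leq2$ and $q=p/(p-1)$, so that $2\leq q\leq N-1$. Suppose that $\xi$ has a density and that its angular density is in $L^p(\Sp)$. Then for every Borel set $Q$:}

\textit{a) the subset of $\mathcal Z$ where \textup{(D)} fails has measure zero and Hausdorff dimension at most $nN-(N-1-q)$;}

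\textit{b) if $N\geq n+2$, the subset of $\mathcal Z$ where \textup{(R)} fails has measure zero and Hausdorff dimension at most $nN-(N-1-\max(q,n))$;}

\textit{c) if $N=n+1$ and, in addition, $f\in L^p$ has bounded support, then \textup{(R)} holds almost everywhere.}

\textbf{Proof.} It suffices to treat $v=\chi g$ with $\chi\in C_c^\infty(\mathcal Z)$. Below, $K$ is an arbitrary ball in $\R^M$, and constants may depend on it.

\textit{Step 1: the decomposition.} If $q=2$, take $v_0=v$ and $v_m=0$ for $m\geq1$. If $q>2$, put
\[
\Theta_0=\{a\leq1\},\quad\Theta_m=\{2^{(m-1)(q-1)}<a\leq2^{m(q-1)}\},\quad c_m=\int_{\Theta_m}a^p,
\]
and $v_m=\chi g[f\one_{\{r/|r|\in\Theta_m\}}]$. Then $\sum c_m<\infty$. As $(p-1)(q-1)=1$,
\begin{equation}
\int_{\Theta_m}a\leq2^{1-m}c_m\quad(m\geq1),\qquad\int_{\Theta_m}a^2\leq2^{m(q-2)}c_m\quad(m\geq0).\label{levels}
\end{equation}
The first inequality gives (\ref{dec}). The second, with Lemma 1, gives
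\[
\sum_i2^{-i(q-2)}\|V_i\|_{(d/2)}^2\leq C\sum_i\sum_{m\leq i}2^{-(i-m)(q-2)}c_m<\infty .
\]
Hence the numbers $\beta_{ij}=2^{jd/2-i(q-2)/2}\|F_{ij}\|_2$ satisfy
\begin{equation}
\sup_{t\geq1}\sum_i\beta_{i,i+t}^2<\infty.\label{beta}
\end{equation}
For $q=2$ this also holds, because each sum is at most $C\|v\|_{(d/2)}^2$.

\textit{Step 2: the basic estimate.} By the last inequality in (\ref{star}), on $K$
\begin{equation}
R_{ij}(Z)^2\leq C4^i2^{j\ell}\int_{|w|\leq2^{1-i}}F_{ij}^*(Z_w)^2\,dw.\label{point}
\end{equation}
For $|w|\leq1/2$ the map $Z\mapsto Z_w$ is affine, with Jacobian at least $2^{-n}$. Integrating (\ref{point}), we obtain for $j>i\geq2$
\begin{equation}
\|R_{ij}\|_{L^2(K)}\leq C2^{i+(j-i)\ell/2}\|F_{ij}\|_2
=C2^{-i(d-q)/2-(j-i)(d-\ell)/2}\beta_{ij}.\label{main}
\end{equation}

\textit{Step 3: measure zero in a) and b).} The functions $Y_j=\nabla F_{j-1,j}$ satisfy $\|Y_j\|_2\leq C\beta_{j-1,j}$ and have spectrum in $2^{j-1}\leq|\Xi|\leq2^{j+1}$. So $Y=\sum Y_j$ converges in $L^2$, and
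\[
\sum_{j<J}Y_j=S_JY-S_J(Y_J+Y_{J+1}).
\]
The first term on the right tends to $Y$ almost everywhere. The second tends to zero almost everywhere, since its $L^2$ norms are square summable. Thus the series in Lemma 3 converges almost everywhere.

In a) and b) we have $\ell<d$. By (\ref{beta}), (\ref{main}) and Minkowski's inequality,
\[
\Big(\sum_{i\geq2}\|R_i\|_{L^2(K)}^2\Big)^{1/2}\leq C\sum_{t\geq1}2^{-t(d-\ell)/2}\Big(\sum_i\beta_{i,i+t}^2\Big)^{1/2}<\infty .
\]
So $R_i\to0$ almost everywhere, and Lemma 3 applies.

\textit{Step 4: the dimension.} Since $|Y_j|\leq CR_{j-1,j}$, Lemma 3 applies at all points of $K$ outside the Borel set $X=\{Z\in K:\sum_{j>i\geq2}R_{ij}(Z)=\infty\}$. Let $0<\alpha<d-\max(q,\ell)$, and suppose that $\dim X>M-\alpha$. Frostman's lemma \cite[Theorem 8.8]{Mattila} provides a probability measure $\sigma$ on $X$ that gives mass at most $C\rho^{M-\alpha}$ to each ball of radius $\rho$.

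By (\ref{star}), $R_{ij}(Z)\leq CR_{ij}(Z')$ when $|Z-Z'|\leq2^{-j}$. Averaging in $Z'$, we get for a larger ball $K'$
\[
\int R_{ij}^2\,d\sigma\leq C2^{j\alpha}\|R_{ij}\|_{L^2(K')}^2\leq C2^{-i(d-q-\alpha)-(j-i)(d-\ell-\alpha)} .
\]
Hence $\sum_{j>i\geq2}\|R_{ij}\|_{L^2(\sigma)}<\infty$, which contradicts $\sigma(X)=1$. Parts a) and b) are proved.

\textit{Step 5: part c).} Lowering $p$, we may assume that $q=d=\ell=n$. First let $n>2$. Repeat Step 1 with the level sets $\Theta_m\subset\R^N$ of $f$ in place of those of $a$, and with $v_m=\chi g[f\one_{\Theta_m}]$. Then (\ref{levels}) holds for $f$, so (\ref{dec}) holds. Lemma 2 gives $\sum_i(\sum_{j>i}\beta_{ij})^2<\infty$. This implies (\ref{beta}), and therefore the convergence of $\sum Y_j$ almost everywhere. By (\ref{main}) it also implies $\sum_{i\geq2}\|R_i\|_{L^2(K)}^2<\infty$, and Lemma 3 applies.

Now let $n=2$ and keep the decomposition of Step 1. We only have to show that $R_i\to0$ almost everywhere. Here $F_{ij}=F_j$ and $\beta_{ij}=\beta_j=2^j\|F_j\|_2$ do not depend on $i$, and $\sum\beta_j<\infty$ by Lemma 2. Omitting zero terms, put $\Omega_J=\sum_{j>J}\beta_j^{-1}4^j(F_j^*)^2$. These functions are summable and decrease to zero almost everywhere. By (\ref{point}) and the Cauchy--Schwarz inequality, for $i\geq J$
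\[
R_i(Z)^2\leq C4^i\int_{|w|\leq2^{1-i}}\Omega_J(Z+w\mathbf e_k^\top)\,dw .
\]
Lebesgue's differentiation theorem in the variable $z_k\in\R^2$ gives $\limsup R_i^2\leq C\Omega_J$ almost everywhere. It remains to let $J\to\infty$. \fin

Parts a) and b) require no moments of $\xi$. Their hypothesis is also implied by that of \cite{Smirnov}, read in the sense of distributions. Indeed, if all $\partial(r_kf)/\partial r_l$ are summable, then so are the rotational derivatives of $f$. Hence $a\in W^{1,1}(\Sp)$, and the Sobolev exponent of this space is exactly $p_N$. The price of the weaker hypothesis is the exceptional set; Theorem 1 does not say that a given optimal control avoids it.

\section{Sharpness of the conditions}\label{sharp}

All the examples use one type of set. Write $e(t)=e^{2\pi it}$, and let $\|t\|$ be the distance from $t\in\R$ to $\Z$. Put $\delta_j=100^{-j}$. Integers $\lambda_j$ are chosen successively, always with $\lambda_0=2$ and $\lambda_j\geq\lambda_{j-1}^{j+1}$. Define
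\[
G_j=\{t:\|\lambda_jt\|<\delta_j\},\qquad G=\bigcup_{j\geq1}G_j,\qquad E=\{0\}\cup\{y\neq0:\log|y|\notin G\}.
\]
The set $G$ is open and 1-periodic, with measure at most $2/99$ in each period. The set $E$ is closed.

The target will be $E\times\R^{n-1}$ or $G^c\times\R^{n-1}$. Then $g$ depends only on the first row of $Z$, which we denote from now on by $w=(w_1,\dots,w_N)$. We shall prove that
\begin{equation}
\limsup_{t\to0}\frac{|g(Z+tE_{1k})-g(Z)|}{|t|}=\infty .\label{bad}
\end{equation}
At such a point $h_k$ has no finite derivative in any direction with nonzero first coordinate. The noise will be bounded, so on any bounded set of matrices the target can be replaced by a compact one.

Fix a smooth probability density $\omega$ supported in $[0,2]$ with $\sum_{m\in\Z}\omega(t+m)=1$. A mollified indicator of a unit interval will do. Note that $\omega\leq1$.

\medskip
\textbf{Theorem 2.} \textit{Let $N\geq3$ and $n\geq1$. There exist a closed set $Q$ and bounded, independent, identically distributed $\xi_1,\dots,\xi_N$ with the following properties. Their joint density is in $L^p$ for every $1\leq p<p_N$, and \textup{(\ref{bad})} holds for every $k$ and every $Z$ with $w_k\neq0$.}

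\textbf{Proof.} The idea is that, with probability much larger than $1/\lambda_j$, the value $\xi_k$ resonates with $G_j$ while the other values almost vanish.

Take $Q=E\times\R^{n-1}$. Let $\kappa_j\geq0$ be a smooth 1-periodic function of mean 1, supported in $\{\|t\|\leq\delta_j/2\}$. Put $\eta_j=\delta_j/(60Nj\lambda_j)$. We use three kinds of probability laws on $[0,e^2]$:
\begin{itemize}
\item $\alpha_0$ is the law of $e^\tau$, where $\tau$ has density $\omega$;
\item $\alpha_j$ is the law of $e^\tau$, where $\tau$ has density $\omega(t)\kappa_j(\lambda_jt)$;
\item $\nu_j$ is the image of $\alpha_0$ under multiplication by $\eta_j$.
\end{itemize}
The common law of the $\xi_i$ is
\[
\mu=c_0\alpha_0+\sum_{j\geq1}(\varepsilon_j\alpha_j+m_j\nu_j),\qquad
\varepsilon_j=\frac{2^{-j-1}}{\lambda_{j-1}\|\kappa_j\|_\infty},\qquad m_j=K_j\lambda_j^{-1/d},
\]
where $c_0$ makes the total mass 1. At stage $j$ we choose first $K_j\geq1$ and then $\lambda_j$. Constants $C_j$ depend on $j$ and on the earlier stages, but not on $K_j$, $\lambda_j$ or later choices.

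Let $p^{(j)}$ be the exponent conjugate to $d+1/j$. The density of $m_j\nu_j$ has $L^{p^{(j)}}$ norm at most $C_jK_j\lambda_j^{1/(d+1/j)-1/d}$. Given $K_j$, take $\lambda_j$ so large that this is at most $2^{-j}$ and that $m_j\leq2^{-j-1}/\lambda_{j-1}$. Then $0\leq c_0\leq1$. The density of $\varepsilon_j\alpha_j$ is at most $2^{-j}$, and $p^{(j)}\uparrow p_N$. So the densities of $\mu$ and of $\mu^{\otimes N}$ are in $L^p$ for all $p<p_N$.

Fix $w$ with $w_k\neq0$. Discard the indices with $w_i=0$, and let $d'+1\leq N$ indices remain. Let $j$ be so large that $1/j\leq|w_i/w_k|\leq j$ for all of them. We estimate the oscillation on $I_j=[0,1/\lambda_j]$ of
\[
\phi(s)=\Pp(y(s)\in E),\qquad y(s)=w_k(e^s\xi_k+x),\qquad x=\sum_{i\neq k}\frac{w_i}{w_k}\xi_i .
\]
Write $\mu=\mu_-+\varepsilon_j\alpha_j+m_j\nu_j+\mu_+$, where $\mu_-$ and $\mu_+$ collect the earlier and the later terms. Expanding the product measure splits $\phi$ into terms of five types. Each term is assigned to the first type that describes it.

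1. \textit{Some factor is $\mu_+$.} These terms have total mass at most $N/\lambda_j$.

2. \textit{Some factor is $\mu_-$.} This factor has a density of $C^1$ norm at most $C_j$. With the other coordinates fixed, a change of $s$ amounts to a dilation or a bounded-speed translation of this coordinate. So the term is Lipschitz on $I_j$ with constant $C_j$, whatever $E$ is.

3. \textit{The $k$th factor is $\nu_j$.} A change of $s$ translates $\log\xi_k$. So the term is Lipschitz with constant $\|\omega'\|_1$.

4. \textit{The $k$th factor and $l\geq1$ others are $\alpha_j$; the rest are $\nu_j$.} The weight of such a term is at most $m_j^{d'-l}$. Substitute $\alpha_j=\alpha_0+\tilde\alpha_j$ and expand again. The summands containing $\alpha_0$ are $C_j$-Lipschitz, as in type 2. The signed measure $\tilde\alpha_j$ has density
\[
r^{-1}\omega(\log r)\sum_{m\neq0}\hat\kappa_j(m)\,e(m\lambda_j\log r),
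\]
whose $L^2$ norm is at most $C_j$. On $[1,e^2]$ the second derivative of $m\lambda_j\log r$ has size $|m|\lambda_j$. So by van der Corput's lemma \cite[Ch.~VIII, \S1]{Stein}, the Fourier transform of $\tilde\alpha_j$ is bounded by $C_j\lambda_j^{-1/2}$. The remaining summand involves the convolution of $l+1$ dilates of $\tilde\alpha_j$. This convolution has $L^2$ norm at most $C_j\lambda_j^{-l/2}$ and support of length at most $C_j$, so its total variation is at most $C_j\lambda_j^{-l/2}$. Since $d\geq2$, the summand is bounded by
\[
C_jm_j^{d'-l}\lambda_j^{-l/2}\leq C_jm_j^{d'}/K_j .
\]

5. \textit{The $k$th factor is $\alpha_j$ and all others are $\nu_j$.} This single term is $\varepsilon_jm_j^{d'}\phi_0(s)$, where $\phi_0(s)$ is the probability of $y(s)\in E$ under these laws. Here $\xi_k=e^\tau$ with $\|\lambda_j\tau\|\leq\delta_j/2$, and $|x|\leq Nje^2\eta_j$. Therefore
\[
\big|\log|y(s)|-\log|w_k|-s-\tau\big|\leq2|x|\leq\delta_j/(4\lambda_j).
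\]
Choose $s\in I_j$ with $\lambda_j(\log|w_k|+s)\in\Z$. Then $\log|y(s)|\in G_j$, so $\phi_0(s)=0$.

Next let $s$ be uniform on $I_j$ and independent of $\xi$. Then $s+\tau$ lies in $[0,3]$ and has density at most 1. Given $x$, the variable $\log|y(s)|$ is a function of $s+\tau$ with derivative in $[2/3,2]$. So it has density at most $3/2$ on an interval of length at most 6, and it falls in $G$ with probability at most $18/99$. Thus the mean of $\phi_0$ on $I_j$ exceeds $1/2$, and so does its oscillation.

Adding the five types gives
\[
\operatorname*{osc}_{I_j}\phi\geq m_j^{d'}\Big(\frac{\varepsilon_j}2-\frac{C_j}{K_j}\Big)-\frac{C_j}{\lambda_j}.
\]
Now $m_j^{d'}\geq m_j^d=K_j^d/\lambda_j$. So $K_j$ can be chosen, independently of $w$ and $\lambda_j$, to make the right side at least $j/\lambda_j$. This gives (\ref{bad}). \fin

For continuous densities we need the Fourier coefficients of $G^c$. Let $b_0$ be the measure of $G^c\cap[0,1]$, and put $b_j=\int_0^1\one_{G^c}(t)e(-\lambda_jt)\,dt$ for $j\geq1$. These numbers are real because $G=-G$.

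\medskip
\textbf{Lemma 4.} \textit{If each $\lambda_j$ is large enough in terms of its predecessors, then $\delta_j\leq|b_j|\leq1$ for $j\geq1$. Moreover, for all real $x$,}
\begin{equation}
\int\omega(t)\one_{G^c}(t+x)\,dt=b_0,\qquad\int\omega(t)e(-\lambda_jt)\one_{G^c}(t+x)\,dt=b_je(\lambda_jx).\label{mellin}
\end{equation}

\textbf{Proof.} Ignoring the sets $G_i$ with $i>j$ changes $b_j$ by at most $2\delta_j/99$. What remains is the integral of a $1/\lambda_j$-periodic function over $U=[0,1]\setminus\bigcup_{i<j}G_i$, a finite union of intervals. As $\lambda_j\to\infty$, it tends to $-|U|\sin(2\pi\delta_j)/\pi<-1.9\,\delta_j$. The identities (\ref{mellin}) follow from $\sum_m\omega(t+m)=1$. \fin

\textbf{Theorem 3.} \textit{Let $N\leq2$ and $n\geq1$. There exist a closed set $Q$ and a continuous, radial, compactly supported density $f$ such that \textup{(\ref{bad})} holds for every $k$ and every $Z$ with $w_k\neq0$.}

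\textbf{Proof.} Take $Q=E\times\R^{n-1}$ with $\lambda_j$ as in Lemma 4. Let $\xi=e^\tau\theta$, where $\theta$ is uniform on $\Sp$ and $\tau$ is independent of $\theta$, with density $\omega(t)(1+\sum_{j\geq1}2^{-j}\cos2\pi\lambda_jt)$. By (\ref{mellin}), $g(Z)=W(\log|w|)$, where
\[
W(x)=b_0+\sum_{j\geq1}2^{-j}b_j\operatorname{Re}\big(c_je(\lambda_jx)\big),\qquad c_j=\mathbf E\,|\theta_1|^{2\pi i\lambda_j}.
\]
For $N=1$ we have $c_j=1$. For $N=2$ the beta integral gives
\[
c_j=\frac{\Gamma(1/2+\pi i\lambda_j)}{\sqrt\pi\,\Gamma(1+\pi i\lambda_j)},\qquad|c_j|^2=\frac{\tanh(\pi^2\lambda_j)}{\pi^2\lambda_j}.
\]
In both cases $\lambda_j2^{-j}|b_jc_j|\to\infty$.

We finish with the usual argument for lacunary series. Suppose that $|W(x+s)-W(x)|\leq C|s|$ for some $x$ and all small $s$. As $W$ is bounded, such a bound holds for all $s$. Take a Schwartz function $\psi$ such that $\int\psi(s)e(ts)\,ds$ equals 1 at $t=1$ and vanishes for $t\notin(1/2,2)$. Integrating $W(x+s)-W(x)$ against $\lambda_j\psi(\lambda_js)$ gives $2^{-j}|b_jc_j|=O(1/\lambda_j)$, a contradiction. Since $\partial\log|w|/\partial w_k\neq0$, we obtain (\ref{bad}). \fin

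Theorems 1--3 together give the following criterion.

\medskip
\textbf{Corollary.} \textit{Let $N\geq n$ and $1\leq p\leq\infty$. Property \textup{(D)} holds almost everywhere, for every Borel target and every density $f\in L^p$ with bounded support, if and only if $N\geq3$ and $p\geq(N-1)/(N-2)$. For $N>n$ the same is true of property \textup{(R)}.}

\medskip
\textbf{Example.} Take the system $\dot{\mathbf x}=\xi(t)\mathbf u$, $\mathbf x(0)=0$, with $\mathbf u(t)\in[1,2]^n$. Use the noise of Theorem 2 or 3, and intersect the corresponding target with a large closed ball. An optimal control exists by \cite[Theorem 1]{Smirnov}. Every admissible control produces a matrix with positive entries, so the problem is regular for no admissible control.

\section{Size of the exceptional set}\label{size}

We use a standard fact about sets defined by rational approximation; it follows from \cite[Example 4.6]{FalcBook}. Let integers $L_j\to\infty$ and numbers $0<\eta_j\leq1/(4L_j)$ satisfy $\log\eta_{j-1}/\log L_j\to0$ and $\log L_j/\log(1/\eta_j)\to\sigma$. Then for every nondegenerate interval $I$
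\begin{equation}
\dim\{t\in I:\operatorname{dist}(t,L_j^{-1}\Z)\leq\eta_j\ \text{for all large }j\}\geq\sigma.\label{egg}
\end{equation}
We also use the inequality $\dim(X\times Y)\geq\dim X+\dim Y$ for Borel sets \cite[Ch.~7]{FalcBook}.

\medskip
\textbf{Theorem 4.} \textit{Let $N\geq\max(n,3)$.}

\textit{a) Let $p_N\leq p\leq2$ and $q=p/(p-1)$. There exist a compact $Q$ and a compactly supported density with angular density in $L^p$ such that the subset of $\mathcal Z$ where some partial derivative of $g$ fails to exist has dimension exactly $nN-(N-1-q)$.}

\textit{b) There exist a compact $Q$ and a continuous, compactly supported density for which this set has dimension exactly $nN-(N-3)$.}

\textbf{Proof.} The upper bounds are in Theorem 1; in b) we apply it with $q=2$. For the lower bounds we find a bounded set of first rows $w$, with $w_1\geq1$ and of dimension at least $q+1$, on which (\ref{bad}) holds for some $k$. We then let the other rows range over small neighbourhoods of $\mathbf e_2^\top,\dots,\mathbf e_n^\top$. This gives a bounded subset of $\mathcal Z$ of dimension at least $q+1+(n-1)N$, as required. In both parts
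\[
L_j=\lfloor\lambda_j^{q/d}/\log\lambda_j\rfloor .
\]

a) Take the target $G^c\times\R^{n-1}$ and $\eta_j=\delta_j/(10N\lambda_j)$. Let $\mu_j$ be the law of $\rho\,(x'+x'',1)$, where $x'$ is uniform on the finite set $(L_j/\lambda_j)\Z^d\cap[0,1]^d$. The coordinates of $x''$ and the number $\rho-1$ have a smooth density on $[0,\eta_j]$, bounded by $2/\eta_j$. All these variables are independent. Let $\mu_0$ have a smooth density supported in $[1,2]^N$. The law of $\xi$ is $c_0\mu_0+\sum_{j\geq1}m_j\mu_j$ with $m_j=K_j/\lambda_j$. Again $K_j$ is chosen before $\lambda_j$, and $C_j$ has the same meaning as before.

The density of $x'+x''$ is at most $C_jL_j^d$, so its $L^p$ norm is at most $C_jL_j^{d/q}$. The direction of $\rho\,(x,1)$ is a bi-Lipschitz function of $x\in[0,2]^d$. Hence the angular density of $m_j\mu_j$ has $L^p$ norm at most $C_jK_j/\log\lambda_j$. We take $\lambda_j$ so large that this is at most $2^{-j}$ and that $m_j\leq2^{-j}/\lambda_{j-1}$. Then $a\in L^p$.

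Let $w=(w',w_N)\in[1,2]^N$, and suppose that each coordinate of $w'$ is within $\eta_j$ of the corresponding coordinate of some $\zeta\in L_j^{-1}\Z^d$. For $s\in I_j=[0,1/\lambda_j]$ put $y(s)=\langle w,\xi\rangle+s\xi_N$. Under $\mu_j$,
\[
|y(s)-\langle\zeta,x'\rangle-w_N-s|\leq7N\eta_j<\delta_j/\lambda_j,\qquad\lambda_j\langle\zeta,x'\rangle\in\Z .
\]
So $\mu_j(y(s)\notin G)=0$ when $\lambda_j(w_N+s)\in\Z$.

Now let $s$ be uniform on $I_j$ and independent of $\xi\sim\mu_j$. Given $\xi$, the variable $y(s)$ is uniform on an interval of length at least $1/\lambda_j$. So it lies in $G_i$ with probability at most $4\delta_i$ for each $i\geq j$. For $i<j$, note that $y(s)$ is within $2/\lambda_j$ of $w_1x_1'$ plus a variable independent of $x_1'$. The variable $w_1x_1'$ is uniform on a progression that fills $[0,w_1]$ with step at most $2/\log\lambda_j$. If $\lambda_j$ is large enough, the probability of $G_i$ is therefore at most $5\delta_i$, uniformly in $w$. Altogether $y(s)\in G$ with probability at most $5/99$.

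Thus $\mu_j(y(s)\notin G)$ oscillates by at least $1/2$ on $I_j$. The earlier laws have smooth densities and contribute a $C_j$-Lipschitz function of $s$. The later laws have total mass at most $1/\lambda_j$. So the oscillation of $g(Z+sE_{1N})$ on $I_j$ is at least $(K_j/2-C_j)/\lambda_j$, and we choose $K_j$ to make this at least $j/\lambda_j$. Then (\ref{bad}) holds with $k=N$ whenever the condition on $w'$ holds for all large $j$. By (\ref{egg}) with $\sigma=q/d$, these rows form a set of dimension at least $q+1$.

b) Take the target $E\times\R^{n-1}$, with $\lambda_j$ as in Lemma 4. Put $\Gamma_j=L_j^{-1}\Z^d\cap[0,3]^d$ and
\[
\Pi_j(x)=\frac1{H_j}\sum_{\zeta\in\Gamma_j}\pm\, e\big(-\lambda_j\log(1+\langle\zeta,x\rangle)\big),\qquad H_j=C_*(L_j^d\log\lambda_j)^{1/2}.
\]
For a suitable $C_*=C_*(d)$, the signs can be chosen so that $|\Pi_j|\leq1$ on $[0,1]^d$. This is the argument of Salem and Zygmund \cite{SZ}: the sum is $C\lambda_j^3$-Lipschitz, so it suffices to take random signs and apply Hoeffding's inequality at each point of a net of mesh $\lambda_j^{-3}$. Since $d\geq2$, we have $H_j\leq C_*\lambda_j/\sqrt{\log\lambda_j}$.

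Fix a smooth probability density $\psi$ supported in $[0,1]^d$, and put $\varepsilon_j=2^{-j}/\lambda_{j-1}$. Let $\xi=e^\tau(x,1)$, where $(\tau,x)$ has density
\[
\omega(\tau)\psi(x)\Big[1+\sum_{j\geq1}\varepsilon_j\operatorname{Re}\big(e(-\lambda_j\tau)\Pi_j(x)\big)\Big].
\]
Then $f$ is continuous and compactly supported. For $w=w_N(v,1)$ with $w_N\in[1,2]$ and $v\in[0,3]^d$, formula (\ref{mellin}) gives
\begin{equation}
g(Z)=b_0+\sum_{j\geq1}\varepsilon_jb_j\operatorname{Re}\big(e(\lambda_j\log w_N)J_j(v)\big),\label{series}
\end{equation}
where
\[
J_j(v)=\int\psi(x)\Pi_j(x)e\big(\lambda_j\log(1+\langle v,x\rangle)\big)dx=\frac1{H_j}\sum_{\zeta\in\Gamma_j}\pm D_j(v,\zeta).
\]
Here $D_j(v,\zeta)=\int\psi\,e(\lambda_j\vartheta)\,dx$ and $\vartheta(x)=\log(1+\langle v,x\rangle)-\log(1+\langle\zeta,x\rangle)$.

The phase $\vartheta$ and each of its derivatives are $O(|v-\zeta|)$. Also $|\nabla\vartheta|\geq c|v-\zeta|$, because $v\mapsto v/(1+\langle v,x\rangle)$ is bi-Lipschitz on $[0,3]^d$, uniformly in $x\in[0,1]^d$. Hence, integrating by parts for the second bound,
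\[
|D_j(v,\zeta)-1|\leq C\lambda_j|v-\zeta|,\qquad|D_j(v,\zeta)|\leq C(\lambda_j|v-\zeta|)^{-d-1}.
\]

Suppose that, for all large $j$, each coordinate of $v\in[1,2]^d$ is within $\delta_j/\lambda_j$ of $L_j^{-1}\Z$, and $\|\lambda_j\log w_N\|\leq1/8$. Put $v^{(j)}=v+(j/\lambda_j)\mathbf e_1$. Since $jL_j/\lambda_j\to0$, the points $v$ and $v^{(j)}$ have the same nearest point in $\Gamma_j$. At either of them, the other points of $\Gamma_j$ contribute $O((L_j/\lambda_j)^{d+1})$ to $H_jJ_j$. Therefore
\[
H_jJ_j(v)=\pm1+o(1),\qquad H_jJ_j(v^{(j)})=o(1).
\]
In passing from $v$ to $v^{(j)}$, the $j$th term of (\ref{series}) thus changes by at least
\[
\frac{\varepsilon_j\delta_j}{2H_j}\geq\frac{\varepsilon_j\delta_j\sqrt{\log\lambda_j}}{2C_*\lambda_j}
\]
for large $j$. As $|J_i|\leq1$ and $|\nabla J_i|\leq C\lambda_i$, the other terms change by at most $(Cj\lambda_{j-1}+2)/\lambda_j$ in total. We take $\lambda_j$ so large that the first bound exceeds the second by $j^2/\lambda_j$. Then (\ref{bad}) holds with $k=1$.

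Finally, apply (\ref{egg}) with $\sigma=2/d$ to each coordinate of $v$, and with $\sigma=1$ to $\log w_N$. The rows in question form a set of dimension at least $3=q+1$. \fin

Part b) shows that integrability beyond $L^2$ does not lower the bound on the dimension. Since (R) implies (D), Theorem 4 also shows that the bound in Theorem 1b) is attained whenever $n\leq q$. We do not know whether it is attained for $n>q$, or whether the Corollary holds for (R) when $N=n\geq3$.

\end{document}
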